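\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Hk}{\mathcal{H}_{\kappa}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Bounds for the Cost of Kernel Classification\\ via a Nystr\"om Cascade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many kernel evaluations are needed to classify at the minimax rate. Suppose that the eigenvalues of the kernel follow a $p$-power law, and that the regression function lies in the reproducing kernel Hilbert space and has margin exponent $\alpha$. With $N$ examples, the best known Nystr\"om classifiers use about $N^{1/(p+1)}$ kernel evaluations per example, in training and in prediction. We construct a cascade of Nystr\"om approximations that attains the minimax excess classification error with $O(N^{1+\theta})$ expected evaluations in training and $O(N^{\theta})$ per prediction, where
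$\theta=\frac{1}{p+1}\big(1-\frac{p\alpha}{2+\alpha}\big)_+$.
On the line $\alpha(p-1)=2$ both costs carry one logarithm. Above this line, training takes $O(N)$ evaluations and a prediction takes $O(1)$, although any single kernel expansion of the same accuracy needs $\Omega(N^{1/(p+1)})$ support vectors. No incoherence assumption is made. We prove matching lower bounds for all algorithms that access the inputs through the kernel: the prediction exponent cannot be lowered, and the training exponent can be lowered only by making prediction polynomially more expensive.
\end{abstract}

\section{Introduction}

A kernel classifier pays one kernel evaluation for each support vector whenever it processes a point. The Nystr\"om method~\cite{WS} limits this cost by restricting the classifier to the span of a few sampled points. Jin, Yang, Mahdavi, Li and Zhou~\cite{Jin} asked how far the cost can be reduced without loss in generalization. For eigenvalues that follow a $p$-power law and incoherent eigenvectors, they showed that about $N^{2p/(p^2-1)}$ support vectors preserve the excess risk $N^{-p/(p+1)}$ of a strongly convex loss. Later work sharpened the analysis~\cite{Bach} and replaced incoherence by leverage score sampling. For the square loss, $\widetilde O(N^{1/(p+1)})$ support vectors and $\widetilde O(N^{1+1/(p+1)})$ kernel evaluations in training are now known to suffice~\cite{RCR15,MM,RCR17}, where $\widetilde O$ hides logarithms. Bounds for Lipschitz losses, also under low noise conditions, are given in~\cite{DDR}. We first recall what these results imply for the classification error.

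Let $f^*(x)=\E[y\mid x]$ belong to the Hilbert space of the kernel, and assume the margin condition $\Pr(|f^*(x)|\le t)=O(t^{\alpha})$~\cite{Tsy,AT}. The value $\alpha=0$ imposes nothing, and $\alpha=1$ is typical of a smooth function that crosses zero with nonzero slope. The rate $N^{-p/(p+1)}$ for the square loss~\cite{CD} then yields the excess classification error
\begin{equation}\label{eqn:rate}
\epsilon_N=N^{-\frac{p}{p+1}\cdot\frac{1+\alpha}{2+\alpha}} .
\end{equation}
Thus the margin improves the accuracy, while the cost per example stays at $N^{1/(p+1)}$. We will see that no choice of support vectors removes this factor.

In this study, we show that the factor can nevertheless be removed by letting the number of kernel evaluations depend on the point. Define
\begin{equation}\label{eqn:theta}
\beta=\frac{p\alpha}{2+\alpha},\qquad \theta=\frac{(1-\beta)_+}{p+1}.
\end{equation}
Our first contribution is a cascade of Nystr\"om classifiers of sizes $O(m)$, $m=1,2,4,\ldots$, in which a fraction $O(m^{-\beta})$ of the points reaches level $m$. It has excess error $O(\epsilon_N)$, and it is trained without ever fitting a large model to the whole sample. Its costs are compared with the known ones below.
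\begin{center}
\begin{tabular}{lll}
\toprule
Kernel evaluations for error $\epsilon_N$ & Training & Prediction\\
\midrule
Nystr\"om method with leverage scores & $\widetilde O(N^{1+1/(p+1)})$ & $\widetilde O(N^{1/(p+1)})$\\
Cascade, $\alpha(p-1)<2$ & $O(N^{1+\theta})$ & $O(N^{\theta})$\\
Cascade, $\alpha(p-1)=2$ & $O(N\ln N)$ & $O(\ln N)$\\
Cascade, $\alpha(p-1)>2$ & $O(N)$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{center}
The exponents improve for every $\alpha>0$. For $\alpha=1$, the number of evaluations per example is constant once $p>3$, and the number of arithmetic operations per example is constant once $p>6$.

Our second contribution is a lower bound showing that these exponents are optimal. The line $\alpha(p-1)=2$ therefore separates the classes of problems with constant cost per example from those with polynomial cost.

Early stopping of a kernel expansion is an established practical idea. DeCoste~\cite{DeCoste} stops when geometric bounds determine the sign, and Romdhani et al.~\cite{Rom} use a cascade of reduced sets. Both start from a trained machine, and to our knowledge no rates were known for such methods. Two earlier results give classifiers whose size does not depend on $N$. Cotter et al.~\cite{CSS} bound the error of a sparse classifier by the hinge loss of a given one, which under label noise exceeds the Bayes error. Yashima et al.~\cite{YNS} use a fixed number of random features when $|f^*|$ is bounded away from zero, which excludes data near the decision boundary. Lower bounds on kernel evaluations were proved in~\cite{CMS,FWY} for solving the optimization problem on a given sample. We adapt their block diagonal kernels to the statistical problem.

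\section{Notations and Background}

Let $\kappa$ be a measurable kernel on $\mathcal X$ with a separable reproducing kernel Hilbert space $\Hk$, whose norm is $\|\cdot\|$, and let $\phi(x)=\kappa(x,\cdot)$. Examples $(x,y)\in\mathcal X\times\{-1,1\}$ are drawn independently from a distribution with $\E[\kappa(x,x)]<\infty$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the integral operator $L=\E[\phi(x)\otimes\phi(x)]$. Fix $p>1$, $\alpha\ge0$, $c\ge1$ and $b\ge2$. We denote by $\Pc(p,\alpha)$ the class of all kernels and distributions such that
\begin{itemize}
\item[(A1)] $\sigma_k\le ck^{-p}$ for all $k$;
\item[(A2)] $f^*(x)=\E[y\mid x]$ belongs to $\Hk$, and $\|f^*\|\le1$;
\item[(A3)] $\Pr(|f^*(x)|\le t)\le(bt)^{\alpha}$ for all $t>0$.
\end{itemize}
Any other bound on $\|f^*\|$ is reduced to (A2) by rescaling the kernel. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ may depend on $p,\alpha,c,b$. The excess classification error of a rule $\widehat y$ is
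\[
\Er(\widehat y)=\E_x\big[\,|f^*(x)|\,\one\{\widehat y(x)\ne\sign f^*(x)\}\big].
\]
Splitting according to whether $|f^*(x)|\le t$ gives the standard comparison inequality
\begin{equation}\label{eqn:comp}
\E\big[|f^*(x)|\one_F\big]\le t(bt)^{\alpha}+t^{-1}\E\big[f^*(x)^2\one_F\big]\quad\text{for every event $F$ and $t>0$.}
\end{equation}

We measure cost as in~\cite{CMS}. A learner sees the labels, may randomize, and learns about the inputs only by adaptively requesting values $\kappa(x_i,x_j)$. After training it receives a test point $x_0$, makes further requests, and predicts. We write $B$ for the expected number of requests in training and $T$ for the expected number in one prediction.

For a finite list $S$ of points, let $K_S$ be its kernel matrix, let $k_S(x)=(\kappa(z,x))_{z\in S}$, and let $\Pi_S$ be the orthogonal projection onto the span of $\{\phi(z):z\in S\}$. The Nystr\"om residual at $x$ is
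\[
r_S(x)=\|\phi(x)-\Pi_S\phi(x)\|^2=\kappa(x,x)-k_S(x)^{\top}K_S^{\dagger}k_S(x).
\]
It costs $|S|+1$ kernel evaluations and does not increase when $S$ grows. If $r_S(x)=0$, then $f(x)=\Pi_Sf(x)$ for all $f\in\Hk$. Otherwise, one Gram--Schmidt step shows that
\begin{equation}\label{eqn:gs}
\text{appending $x$ to $S$ lowers $\|f-\Pi_Sf\|^2$ by }\ \frac{(f(x)-\Pi_Sf(x))^2}{r_S(x)}.
\end{equation}

The spectrum enters our analysis only through $\Gamma(u)=\sum_k\log_2(1+u\sigma_k)$. Comparing the sum with an integral gives $\Gamma(u)=O(u^{1/p})$. If $K$ is the kernel matrix of $n$ independent points and $\rho>0$, then
\begin{equation}\label{eqn:logdet}
\E\log_2\det(I+K/\rho)\le\Gamma(n/\rho).
\end{equation}
To see this, apply Hadamard's inequality to $I+\rho^{-1}\sum_i\phi(x_i)\otimes\phi(x_i)$ in an eigenbasis of $L$, and then Jensen's inequality.

A \emph{draw} always means a training example not used before. In a statement about a procedure, its arguments are fixed, $x$ is an independent test point, and $\E$ and $\Pr$ refer to both $x$ and the run of the procedure. Proofs not given in the text are in the appendix.

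\section{Pointwise Error Bound for the Nystr\"om Method}

A bound in the spectral norm controls the mean of $(f-\Pi_Sf)^2$, but it does not tell us at which points the approximation can be trusted. To stop early we need a bound that can be computed at the point itself. We obtain one in two steps.

\subsection{Bound using Sequential Sampling}

The following procedure takes a region $A\subseteq\mathcal X$, an initial list $S$, an integer $n$ and a threshold $\rho>0$.

\medskip\noindent
\textsc{Select}$(A,S,n,\rho)$. Set $U_1=S$. For $i=1,\ldots,n$, draw $x_i$, and form $U_{i+1}$ by appending $x_i$ to $U_i$ with probability
$\pi_i=\one_A(x_i)\min\big(1,r_{U_i}(x_i)/\rho\big)$.
Return $U=U_{i^*}$, where $i^*$ is uniform on $\{1,\ldots,n\}$.
\medskip

This is an online form~\cite{BLVZ} of adaptive sampling~\cite{DV}, also known as randomly pivoted Cholesky~\cite{CETW}; see~\cite{Epp} for a recent analysis of that algorithm by determinants. We need the following three bounds, which contain no logarithmic factors under (A1).

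\begin{proposition}\label{prop:select}
For every fixed $f\in\Hk$, the procedure \textsc{Select} satisfies
\begin{itemize}
\item[(a)] $\E|U_{n+1}|\le|S|+\Gamma(n/\rho)$;
\item[(b)] $\E\big[\one_A(x)\min(1,r_U(x)/\rho)\big]\le\Gamma(n/\rho)/n$;
\item[(c)] $\E\big[\one_A(x)\one\{r_U(x)\le\rho\}(f(x)-\Pi_Uf(x))^2\big]\le\rho\|f\|^2/n$.
\end{itemize}
\end{proposition}
\begin{proof}
Condition on $x_1,\ldots,x_n$. At step $i$, let $\psi_k=(I-\Pi_{U_i})\phi(x_k)$ and
\[
\Phi_i=\log_2\det\Big(I+\frac1\rho\sum_{k\ge i}\psi_k\otimes\psi_k\Big).
\]
Then $\Phi_1\le\log_2\det(I+K/\rho)$ and $\Phi_{n+1}=0$. We claim that step $i$ lowers this potential by at least $\pi_i$ in expectation. This is clear if $\psi_i=0$. Otherwise let $u=\psi_i/\|\psi_i\|$, $M=I+\rho^{-1}\sum_{k>i}\psi_k\otimes\psi_k$ and $\mu=\langle u,M^{-1}u\rangle\in(0,1]$. By the determinant lemma and the concavity of the logarithm,
\[
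\Phi_i-\log_2\det M=\log_2\big(1+\mu\|\psi_i\|^2/\rho\big)\ge\log_2(1+\mu\pi_i)\ge\pi_i\log_2(1+\mu).
\]
If $x_i$ is not appended, then $\Phi_{i+1}=\log_2\det M$. If it is appended, the new determinant is that of the compression of $M$ to $u^{\perp}$, which equals $\mu\det M$ by Cramer's rule. The expected decrease is therefore at least $\pi_i\log_2(1+1/\mu)\ge\pi_i$.

Summing over $i$ and using (\ref{eqn:logdet}), we get $\sum_i\E\pi_i\le\Gamma(n/\rho)$. This proves (a). It also proves (b), whose left side is $n^{-1}\sum_i\E\pi_i$. By (\ref{eqn:gs}), step $i$ lowers $\|f-\Pi_{U_i}f\|^2$ in expectation by at least
\[
\rho^{-1}\E\big[\one_A(x_i)\one\{r_{U_i}(x_i)\le\rho\}(f(x_i)-\Pi_{U_i}f(x_i))^2\big].
\]
The total decrease is at most $\|f\|^2$, which gives (c).
\end{proof}

\subsection{Computable Bound using Greedy Selection}

For $\|f\|\le1$, the Cauchy--Schwarz inequality gives $(f(x)-\Pi_Sf(x))^2\le r_S(x)$. With $O(m)$ points, the mean of this bound can be made $O(m^{1-p})$. Adapting the list to $f$ gains another factor $1/m$, as Wenzel et al.~\cite{WSH} showed for greedy interpolation.

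\begin{theorem}\label{thm:point}
Assume (A1) and $\|f\|\le1$. For every integer $m\ge1$ there is a list $S$ of $O(m)$ points such that
\[
(f(x)-\Pi_Sf(x))^2\le\frac{r_S(x)}{m}\ \text{ for all }x\in\mathcal X,\qquad \E_x\Big[\frac{r_S(x)}{m}\Big]=O(m^{-p}).
\]
\end{theorem}
\begin{proof}
Choose $\rho\ge1$ with $\E(\kappa(x,x)-\rho)_+\le m^{1-p}$, and run \textsc{Select}$(\mathcal X,\emptyset,\lceil\rho m^p\rceil,\rho)$. Proposition~\ref{prop:select} gives $\E|U|=O(m)$ and $\E r_U(x)=O(m^{1-p})$. By Markov's inequality, some realization $S$ satisfies both bounds. While a point violates the first inequality of the theorem, append it to $S$. By (\ref{eqn:gs}), each such step lowers $\|f-\Pi_Sf\|^2$ by more than $1/m$, so there are at most $m$ steps.
\end{proof}

From now on, sums over $m$ run over powers of two. With $\beta$ as in (\ref{eqn:theta}), define
\[
\Psi(d)=\sum_{1\le m\le d}m^{1-\beta}\asymp
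\begin{cases}d^{1-\beta},&\beta<1,\\ \ln(2d),&\beta=1,\\ 1,&\beta>1.\end{cases}
\]
Note that $\beta>1$ is equivalent to $\alpha(p-1)>2$.

\begin{corollary}\label{cor:exact}
Assume (A1). Let $f$ be a kernel expansion with $M$ support vectors such that $\|f\|\le1$ and $\Pr(|f(x)|\le t)\le(bt)^{\alpha}$ for all $t>0$. There is a rule that returns $\sign f(x)$ at every $x$ and makes $O(\Psi(M))$ kernel evaluations on average.
\end{corollary}
\begin{proof}
Use the lists of Theorem~\ref{thm:point} for $m=1,2,4,\ldots\le M$. Return $\sign\Pi_Sf(x)$ as soon as $(\Pi_Sf(x))^2>r_S(x)/m$, and evaluate $f$ in full if this never happens. A point that passes level $m$ has $f(x)^2\le4r_S(x)/m$. For $s=m^{-p/(2+\alpha)}$, this event has probability at most $(2bs)^{\alpha}+O(m^{-p}/s^2)=O(m^{-\beta})$.
\end{proof}

\begin{remark}
Corollary~\ref{cor:exact} does not depend on the loss by which $f$ was obtained. It does assume that $f$ is already known and that we can search $\mathcal X$ for violations. The main work of the next section is to build such a cascade from noisy labels, at the cost of passing the sample through it once.
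\end{remark}

\section{Application of the Nystr\"om Cascade to Kernel Classification}

We begin with the limits that apply to every learner. Let $\nu=2p/((p+1)(2+\alpha))$.

\begin{theorem}\label{thm:lb}
For every $C_0>0$ there is $c_0>0$ such that the following holds for all large $N$. Suppose that a learner uses $n$ examples and has $\E[\Er(\widehat y)]\le C_0\epsilon_N$ on every problem in $\Pc(p,\alpha)$. Then its worst case expected costs over this class satisfy:
\begin{itemize}
\item[(a)] $n\ge c_0N$;
\item[(b)] $T\ge c_0N^{\theta}$;
\item[(c)] $B\ge c_0N^{1+\theta}$, unless $T\ge c_0N^{\theta+\nu}$;
\item[(d)] if its output is the sign of a kernel expansion over training points, the expected number of support vectors is at least $c_0N^{1/(p+1)}$.
\end{itemize}
When $\alpha\le2(p-1)$, the same holds for the subclass of kernels with $\kappa(x,x)\le1$.
\end{theorem}

An exception of the kind in (c) is unavoidable, since a learner may postpone all its work until the test point arrives. Our main theorem meets the bounds (a), (b) and (c) with one algorithm.

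\begin{theorem}\label{thm:main}
For every $p>1$ and $\alpha\ge0$, there is a polynomial time learner that uses at most $N$ examples and satisfies, on every problem in $\Pc(p,\alpha)$,
\[
\E[\Er(\widehat y)]=O(\epsilon_N),\qquad T=O\big(\Psi(N^{1/(p+1)})\big),\qquad B=O\big(N\,\Psi(N^{1/(p+1)})\big).
\]
Thus $T=O(N^{\theta})$ and $B=O(N^{1+\theta})$ if $\alpha(p-1)\ne2$. In particular, $T=O(1)$ and $B=O(N)$ if $\alpha(p-1)>2$.
\end{theorem}

\begin{remark}
Take $p=4$ and $\alpha=1$. The bound of~\cite{Jin} asks for about $N^{8/15}$ kernel evaluations per prediction, and that of~\cite{RCR15} for about $N^{1/5}$. By Theorem~\ref{thm:lb}(d), the second exponent is optimal for a single expansion. The cascade needs a constant number on average. At the other extreme $\alpha=0$, Theorem~\ref{thm:lb} shows that the known Nystr\"om bounds are optimal up to logarithms.
\end{remark}

The difficulty in proving Theorem~\ref{thm:main} is that early decisions are final. Even the first level, which has $O(1)$ support vectors, may add only $O(\epsilon_N)$ to the error. It must therefore detect rare regions in which its sign would be wrong, and a model of constant size fitted by least squares does not do so.

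We train each level in two steps, in the manner of model compression~\cite{BCN}. A \emph{teacher} is a large Nystr\"om model fitted to a small sample with very weak regularization. It has a large variance but almost no bias, so it is accurate to a coarse tolerance $s$ at nearly every point of small residual. A \emph{student} with few support vectors then imitates the teacher up to that tolerance. As in margin based active learning~\cite{BBZ}, each level is trained only on the region left undecided by the earlier ones.

\subsection{Bound for the Teacher}

\noindent
\textsc{Teach}$(A,S,n,\rho)$. Let $U$ be the output of \textsc{Select}$(A,S,n,\rho)$, and let $A'=A\cap\{r_U\le\rho\}$. Draw $n$ more examples, and let $\bar h$ minimize
\[
\sum_{i:\,x_i\in A'}(f(x_i)-y_i)^2+\rho\|f\|^2
\]
over the range of $\Pi_U$. Return the function $h$ obtained by clipping $\bar h$ to $[-1,1]$.

\begin{proposition}\label{prop:teach}
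Assume (A2). The output of \textsc{Teach} satisfies
\begin{equation}\label{eqn:teach-a}
\E\big[\one_A(h-f^*)^2\big]\le\frac{8\rho+12|S|+12\Gamma(n/\rho)}{n}.
\end{equation}
Moreover, for $s>0$, $0<\tau\le\rho/4$ and $G=A\cap\{r_S\le\tau\}$,
\begin{equation}\label{eqn:teach-b}
\E\big[\one_G\big((h-f^*)^2-s^2\big)_+\big]\le\frac{16\rho+32|S|}{n}+\frac{32\,\E[\one_Gr_S]}{\rho}\exp\Big(-\frac{s^2\rho}{16\tau}\Big).
\end{equation}
\end{proposition}

The term $\Gamma(n/\rho)/n$ in (\ref{eqn:teach-a}) is the usual price for the dimension of the teacher. It is absent from (\ref{eqn:teach-b}): errors beyond the tolerance are charged only for the short list $S$.

\subsection{Bound for the Student}

The teacher may have a large norm, so Theorem~\ref{thm:point} does not compress it. We use instead that it is close to $f^*$, whose norm is small. For a list $Z$ and a fixed $\tau>0$, let $h_Z=(h(z))_{z\in Z}$ and define
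\[
q_Z(x)=\kappa(x,x)-k_Z(x)^{\top}(K_Z+\tau I)^{-1}k_Z(x),\qquad g_Z(x)=k_Z(x)^{\top}(K_Z+\tau I)^{-1}h_Z .
\]
Like $r_Z$, the regularized residual $q_Z$ does not increase when $Z$ grows.

\medskip\noindent
\textsc{Distill}$(G,h,\tau,s,n_0,n_1)$. Start with the empty list $Z$.
\begin{enumerate}
\item Make $n_0$ draws. Append each point $x\in G$ with $q_Z(x)>\tau$ as it arrives.
\item Make $n_1$ draws. Append each point $x\in G$ with $q_Z(x)\le\tau$ and $|g_Z(x)-h(x)|>2s$ as it arrives.
\end{enumerate}
Return $Z$ as it stood just before a uniformly chosen draw of the second phase.
\medskip

Admission tests based on novelty and on prediction error go back to~\cite{Platt,EMM}. The next proposition bounds both the size and the accuracy of the result.

\begin{proposition}\label{prop:distill}
Assume (A2). Let
\[
\delta=\E\big[\one_G((h-f^*)^2-s^2)_+\big],\qquad \Gamma_0=\Gamma(n_0/\tau),\qquad R=\tau+s^2\Gamma_0+(n_0+n_1)\delta .
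\]
The expected number of points appended by \textsc{Distill} is at most $\Gamma_0+R/s^2$. With $\Delta=(|g_Z-f^*|-3s)_+$, its output satisfies
\[
\Pr\big(x\in G,\ q_Z(x)>\tau\big)\le\frac{\Gamma_0}{n_0},\qquad
\E\big[\one_G\one\{q_Z\le\tau\}\Delta^2\big]\le\frac{8R}{n_1}+2\delta .
\]
\end{proposition}
\begin{proof}
Let $z_1,z_2,\ldots$ be all the appended points, $M_1$ from the first phase and $M_2$ from the second. Let $\bar K$ be their kernel matrix and $\mathbf h=(h(z_k))_k$. Let $q_k$ and $g_k$ be the values $q_Z(z_k)$ and $g_Z(z_k)$ for $Z=(z_1,\ldots,z_{k-1})$. The Cholesky factorization of $\bar K+\tau I$ has pivots $\tau+q_k$, and gives
\begin{equation}\label{eqn:identity}
\sum_k\frac{(h(z_k)-g_k)^2}{1+q_k/\tau}=\tau\,\mathbf h^{\top}(\bar K+\tau I)^{-1}\mathbf h=\min_{f\in\Hk}\ \sum_k(f(z_k)-h(z_k))^2+\tau\|f\|^2 .
\end{equation}
This is the identity for online ridge regression in~\cite{ZK}.

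The leading $M_1\times M_1$ minor of $I+\bar K/\tau$ equals $\prod_{k\le M_1}(1+q_k/\tau)\ge2^{M_1}$. It is at most $\det(I+K/\tau)$, where $K$ is the kernel matrix of the first $n_0$ draws. Hence $\E M_1\le\Gamma_0$ by (\ref{eqn:logdet}). Since $q_Z$ never increases, each of these draws is appended with probability at least $\Pr(x\in G,\ q_Z(x)>\tau)$, where $Z$ is the output. This gives the bound $\Gamma_0/n_0$.

Let $Q=\sum_{k>M_1}(h(z_k)-g_k)^2$ and $e=\one_G((h-f^*)^2-s^2)_+$. In the second phase $q_k\le\tau$. Taking $f=f^*$ in (\ref{eqn:identity}) therefore yields
\[
\frac Q2\le\tau+s^2(M_1+M_2)+\sum_{i=1}^{n_0+n_1}e(x_i).
\]
The admission rule gives $s^2M_2\le Q/4$. It follows that $\E Q\le4R$ and $\E M_2\le R/s^2$. Finally, on $G$ we have
\[
\Delta\le|g_Z-h|\,\one\{|g_Z-h|>2s\}+\sqrt e .
\]
Because the output is taken at a uniform time, the square of the first term, restricted to $G\cap\{q_Z\le\tau\}$, has mean $\E Q/n_1$. The last claim follows.
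\end{proof}

\subsection{The Cascade}

Let $d$ be a power of two, to be chosen of order $N^{1/(p+1)}$, and fix $\gamma\in(0,\frac1{2+\alpha})$ as a function of $p$ and $\alpha$. The levels are $m=1,2,4,\ldots,d$. We write $A_m$ for the set of points that reach level $m$, so that $A_1=\mathcal X$. Membership in $A_m$ is tested by running the earlier levels. Level $m<d$ has the parameters
\begin{gather*}
s=m^{-p/(2+\alpha)},\qquad \tau=ms^2,\qquad D=d\,(m/d)^{\gamma},\qquad \Lambda=16\big(1+p\ln(d/m)\big),\\
\rho=m\Lambda,\qquad n_0=\lceil\tau m^p\rceil,\qquad n_1=\lceil\tau D^p\rceil,\qquad n=\lceil\rho D^p\rceil .
\end{gather*}
Here $m$ is the order of the size of the student, and $D\in[m,d]$ that of the teacher. We have $\tau m^p=m^{1+\beta}$, $s^{\alpha}=m^{-p}/s^2=m^{-\beta}$, $\tau\le\rho/16$ and $n_0\le n_1\le n$. The level is trained as follows.
\begin{enumerate}
\item Let $S$ be the output of \textsc{Select}$(A_m,\emptyset,n_0,\tau)$, and let $G=A_m\cap\{r_S\le\tau\}$.
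\item Let $h$ be the output of \textsc{Teach}$(A_m,S,n,\rho)$.
\item Let $Z$ be the output of \textsc{Distill}$(G,h,\tau,s,n_0,n_1)$. Keep $S$, $Z$ and $h_Z$, and discard the teacher.
\end{enumerate}
A point $x\in A_m$ is \emph{covered} if $r_S(x)\le\tau$ and $q_Z(x)\le\tau$. If $x$ is covered and $|g_Z(x)|>4s$, it leaves the cascade with the label $\sign g_Z(x)$. All other points of $A_m$ form $A_{2m}$. The last level labels every $x\in A_d$ by $\sign h(x)$, where $h$ is the output of \textsc{Teach}$(A_d,\emptyset,\lceil d^{p+1}\rceil,d)$.

\begin{proposition}\label{prop:level}
Fix a level $m<d$ and condition on the earlier levels. Uniformly in their outcome:
\begin{itemize}
\item[(a)] the lists grown in steps 1 and 3 have expected final length $O(m)$, and the list grown in step 2 has expected final length $O(D)$;
\item[(b)] $\Pr(x\in A_{2m})=O(m^{-\beta})$;
\item[(c)] the points that leave at level $m$ contribute $O(D^{-p}/s)$ to $\E[\Er(\widehat y)]$.
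\end{itemize}
\end{proposition}
\begin{proof}
We have $\Gamma(n_0/\tau)=O(m)$ and $\Gamma(n/\rho)=O(D)$. Proposition~\ref{prop:select} gives (a) for steps 1 and 2. It also gives $\E[\one_{A_m}\min(1,r_S/\tau)]=O(m^{-\beta})$, and hence
\[
\Pr(x\in A_m\setminus G)=O(m^{-\beta}),\qquad \E[\one_Gr_S]=O(\tau m^{-\beta})=O(m^{1-p}).
\]
Since $s^2\rho/\tau=\Lambda$, the exponential in (\ref{eqn:teach-b}) is at most $(m/d)^p$. The quantity $\delta$ of Proposition~\ref{prop:distill} thus satisfies
\[
\E\delta=O\big(D^{-p}+m^{-p}(m/d)^p\big)=O(D^{-p}).
\]
Consequently $\E R=O(\tau+s^2m+n_1D^{-p})=O(\tau)$. Proposition~\ref{prop:distill} now gives (a) for step 3, together with
\begin{equation}\label{eqn:level}
\Pr(x\in A_m\text{ and $x$ is not covered})=O(m^{-\beta}),\qquad
\E\big[\one\{x\text{ is covered}\}\Delta^2\big]=O(D^{-p}).
\end{equation}

A covered point that does not leave has $|g_Z(x)|\le4s$, so either $|f^*(x)|\le8s$ or $\Delta(x)>s$. By (A3), (\ref{eqn:level}) and $D\ge m$,
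\[
\Pr(x\in A_{2m})\le O(m^{-\beta})+(8bs)^{\alpha}+O(D^{-p}/s^2)=O(m^{-\beta}).
\]
A point that leaves with the wrong sign has $|g_Z(x)-f^*(x)|>4s+|f^*(x)|$. Then $\Delta(x)>s+|f^*(x)|$, so $|f^*(x)|\le\Delta(x)^2/(4s)$. Part (c) follows from (\ref{eqn:level}).
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Examples.} Level $m<d$ makes at most $5n=O(m\Lambda d^p)$ draws, and $\sum_{m\le d}m\Lambda=O(d)$. The last level makes $2\lceil d^{p+1}\rceil$ draws. The total is thus of order $d^{p+1}$. We may assume that $N$ is large, and we take the largest $d$ for which the total is at most $N$. Then $d\asymp N^{1/(p+1)}$ and $\epsilon_N\asymp d^{-p(1+\alpha)/(2+\alpha)}$.

\emph{Error.} For $m<d$,
\[
\frac{D^{-p}}{s}=d^{-\frac{p(1+\alpha)}{2+\alpha}}\Big(\frac md\Big)^{p\left(\frac1{2+\alpha}-\gamma\right)} .
\]
The exponent of $m/d$ is positive, so by Proposition~\ref{prop:level}(c) these levels contribute $O(\epsilon_N)$ in total. At the last level, (\ref{eqn:teach-a}) gives $\E[\one_{A_d}(h-f^*)^2]=O(d^{-p})$, and a wrong sign implies $|f^*|\le|h-f^*|$. Inequality (\ref{eqn:comp}) with $t=d^{-p/(2+\alpha)}$ bounds its contribution by $O(\epsilon_N)$.

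\emph{Prediction.} A test point reaches level $m$ with probability $O(m^{-\beta})$. It then needs at most $1+|S|+|Z|$ evaluations, or $|U|$ at the last level. Given the earlier levels, this number is independent of the point and has mean $O(m)$. Hence $T=O(\Psi(d))$.

\emph{Training.} Each draw is first passed through the levels already built. These are independent of the draw, so this costs $O(N\Psi(d))$ evaluations in total. A draw made for level $m$ needs further work only if it lies in $A_m$. It is then compared with itself and with the current lists $S$, $U$ and $Z$. These comparisons also supply the kernel matrices of the lists. Given the earlier levels, the current lists are independent of the draw and have expected length $O(D)$. The additional cost of level $m<d$ is therefore
\[
O(n\,m^{-\beta}D)=O\big(m^{1-\beta}d^{p+1}\Lambda\,(m/d)^{\gamma(p+1)}\big)=O(Nm^{1-\beta}),
\]
because $\gamma>0$. The last level costs $O(d^{p+1}d^{-\beta}d)=O(Nd^{1-\beta})$. Summing gives $B=O(N\Psi(d))$. All remaining computations are linear algebra on matrices of order at most $N$.
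\end{proof}

With faster decay, the arithmetic is linear as well, even with direct solvers.

\begin{corollary}\label{cor:time}
Suppose that $\alpha(p-2)>4$ and $\alpha<p$, and choose $\frac1{2+p}<\gamma<\frac1{2+\alpha}$. With probability at least $0.9$, training takes $O(N)$ kernel evaluations and arithmetic operations, and the resulting classifier takes $O(1)$ of both on an average test point.
\end{corollary}

\begin{remark}
The proof of (\ref{eqn:level}) does not use (A3), and it remains valid for $\gamma=0$. Suppose that we take $\gamma=0$ and set the parameters with an arbitrary fixed guess for $\alpha$. Since $|f^*|\le\Delta$ at a wrong exit, we still have $\E[(f^*)^2\one\{\widehat y\ne\sign f^*\}]=O(d^{-p}\ln d)$. By (\ref{eqn:comp}), the excess error is $O(\epsilon_N\ln N)$ for the true $\alpha$. For this variant, a wrong guess affects the cost but loses at most a logarithm in accuracy.
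\end{remark}

\section{Conclusion}

Under a $p$-power law and a margin exponent $\alpha$, classification at the minimax rate costs $N^{\theta}$ kernel evaluations per example, with $\theta$ given by (\ref{eqn:theta}). The cost is constant when $\alpha(p-1)>2$, even though the number of support vectors needed by a single expansion grows as $N^{1/(p+1)}$. Three questions remain open. Our bounds differ by a factor $\ln N$ on the line $\alpha(p-1)=2$. For $\alpha>2(p-1)$ the lower bounds use kernels with a large diagonal, so we do not claim optimality there for the subclass with $\kappa(x,x)\le1$. Finally, the analysis of training uses $\E[y\mid x]\in\Hk$, and an extension to the logistic model would require a new analysis of the teacher.

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:lb}}

\paragraph{The problems.}
For an even integer $d$, let
\[
t=\tfrac12(2d)^{-p/(2+\alpha)},\qquad w=\tfrac12t^{\alpha}.
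\]
Take the largest even $d$ with $wt/4\ge C_0\epsilon_N$. With constants that now depend on $C_0$,
\begin{equation}\label{eqn:scales}
d\asymp N^{1/(p+1)},\qquad \frac{d}{wt^2}\asymp N,\qquad wd\asymp d^{1-\beta},\qquad t^{-2}\asymp N^{\nu}.
\end{equation}
A point $x=(j,a)$ consists of a \emph{color} $j\in\{0,\ldots,d\}$ and an independent uniform sign $a$. Color $0$ has probability $1-w$, and each other color has probability $w/d$. For orthonormal vectors $e_0,\ldots,e_d$ and $\xi\in\{-1,1\}^d$, define for $j\ge1$
\[
\phi(0,a)=ae_0,\quad \phi(j,a)=a\sqrt{2d}\,t\,e_j,\qquad f^*(0,a)=a/2,\quad f^*(j,a)=a\xi_jt .
\]
Then $\|f^*\|^2=\frac14+\frac12$. The eigenvalues are $1-w$, followed by $d$ copies of $t^{2+\alpha}\le(d+1)^{-p}$. The probability that $|f^*|\le u$ is $0$ for $u<t$, is $w$ for $t\le u<\frac12$, and is $1$ otherwise. So (A1)--(A3) hold. If $\alpha\le2(p-1)$, then $2dt^2\le1$, and hence $\kappa(x,x)\le1$.

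Let $\xi$ be uniform. It suffices to bound the costs averaged over $\xi$. We condition throughout on the test point $x_0=(j_0,a_0)$ having $j_0\ne0$, and write $T'$ for the conditional mean of the prediction cost. Then $T\ge wT'$. By the choice of $d$,
\begin{equation}\label{eqn:quarter}
\Pr\big(\widehat y(x_0)\ne a_0\xi_{j_0}\big)\le\tfrac14 .
\end{equation}
The labels $y_i$ are uniform and independent of the colors and of $\xi$. Given the labels, the colors and $\xi$, the products $a_iy_i$ are independent, with mean $\xi_{j_i}t$ if $j_i\neq0$ and mean $\frac12$ otherwise.

\paragraph{A more informative oracle.}
On a request, the oracle says which of the two points have color $0$ and discloses their signs. If the points are distinct and both have nonzero color, it says whether their colors agree. A point of nonzero color becomes \emph{exposed}, meaning that its color and sign are disclosed, once it has taken part in an agreement or in $d/2$ requests. These answers determine the kernel values.

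Consider an unexposed point of nonzero color. Condition on the answers so far, on $\xi$ and on all other colors. Its color is then uniform among the nonzero colors that differ from those of its earlier partners, and there are more than $d/2$ such colors. Therefore
\begin{equation}\label{eqn:agree}
\text{its next request is an agreement with probability at most $2/d$.}
\end{equation}

\paragraph{Parts (b) and (d).}
The test point is exposed by an agreement with probability at most $2T'/d$, by (\ref{eqn:agree}). It reaches $d/2$ requests with probability at most $2T'/d$, by Markov's inequality. If it is never exposed, $a_0$ remains uniform given the answers, $j_0$ and $\xi$, so the prediction is wrong with probability $\frac12$. Thus (\ref{eqn:quarter}) forces $T'\ge d/8$.

For a kernel expansion, we may take $T'$ to be the expected number of support vectors, which proves (d). In general $T\ge wd/8$, which proves (b) for $\beta\le1$. Whether any request involves $x_0$ is independent of $x_0$, and by (\ref{eqn:quarter}) this event has probability at least $\frac12$. Hence $T\ge\frac12$, which proves (b) for $\beta>1$.

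\paragraph{Parts (a) and (c).}
Now let the oracle also disclose $x_0$ at the end of training. Let $M$ be the number of training points of color $j_0$ that are exposed by the time of the prediction.

The training phase is independent of $j_0$, which is uniform on $\{1,\ldots,d\}$, and each request involves at most two points. By (\ref{eqn:agree}), agreements contribute at most $4B/d^2+4T'/d$ to $\E M$. Points of color $j_0$ take part in requests at most $2B/d+2T'$ times in expectation, so exposures after $d/2$ requests contribute at most the same amount. In addition, a training point that enters its first request has color $j_0$ with probability $w/d$. Hence
\begin{equation}\label{eqn:Mup}
\E M\le\min\Big\{\frac{8B}{d^2}+\frac{8T'}{d},\ \frac{2w(B+T')}{d},\ \frac{wn}{d}\Big\}.
\end{equation}

Next we bound $\E M$ from below. Add to the transcript, at its start, all colors and labels, the point $x_0$, the random bits of the learner, the values $\xi_j$ for $j\ne j_0$, and the signs of all points of color other than $j_0$. These data are independent of $\xi_{j_0}$. Given them, the only new information in the answers consists of the products $a_iy_i$ of the $M$ exposed points. Each is a fresh sign with mean $\xi_{j_0}t$.

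Let $P_+$ and $P_-$ be the laws of the transcript given $\xi_{j_0}=1$ and $\xi_{j_0}=-1$. Since $t\le\frac12$, the chain rule for relative entropy gives
\[
\mathrm{KL}(P_+\|P_-)+\mathrm{KL}(P_-\|P_+)=2\,\E M\cdot t\ln\frac{1+t}{1-t}\le6t^2\,\E M .
\]
By (\ref{eqn:quarter}), the total variation distance between $P_+$ and $P_-$ is at least $\frac12$. By Pinsker's inequality, each divergence is at least $\frac12$. Thus $\E M\ge1/(6t^2)$.

We compare this with (\ref{eqn:Mup}) and use (\ref{eqn:scales}). The third term gives $n\ge d/(6wt^2)$, which is (a). If $\beta\le1$, the first term gives
\[
B\ge\frac{d^2}{96t^2}\asymp N^{1+\theta}\qquad\text{or}\qquad T\ge\frac{wd}{96t^2}\asymp N^{\theta+\nu}.
\]
If $\beta>1$, the second term gives $B\ge d/(24wt^2)\asymp N$ or $T\ge d/(24t^2)=\Omega(N^{\nu})$. This proves (c). \qed

\subsection*{Proof of Proposition~\ref{prop:teach}}

We use the exchangeability of the test point $x_0$ with the points $x_1,\ldots,x_n$ of the regression step, as in the analysis of ridge regression in~\cite{MR}. Given $U$, define for $0\le i\le n$
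\[
\psi_i=\one_{A'}(x_i)\,\Pi_U\phi(x_i),\qquad F_i=\one_{A'}(x_i)f^*(x_i).
\]
Let $\widehat K$ be the Gram matrix of $\psi_0,\ldots,\psi_n$, let $H=\widehat K(\widehat K+\rho I)^{-1}$, and let $\ell_i=H_{ii}$. Put
\[
M=\rho I+\sum_{i\ge1}\psi_i\otimes\psi_i,\qquad v=\langle\psi_0,M^{-1}\psi_0\rangle,\qquad a_i=\langle\psi_0,M^{-1}\psi_i\rangle\quad(i\ge1).
\]
Then $\sum_ia_i^2\le v$. The Sherman--Morrison formula gives $v=\ell_0/(1-\ell_0)$ and $a_i=H_{0i}/(1-\ell_0)$. For $x_0\in A'$ we have $\bar h(x_0)=\sum_{i\ge1}a_iy_i$, so $\bar h(x_0)-f^*(x_0)=\eta+\zeta$ with
\[
\eta=-\frac{((I-H)F)_0}{1-\ell_0},\qquad \zeta=\sum_{i\ge1}a_i\big(y_i-f^*(x_i)\big).
\]
Since $|f^*|\le1$ almost surely, clipping gives $(h(x_0)-f^*(x_0))^2\le\min\{4,(\eta+\zeta)^2\}$.

\paragraph{Bias.}
The vector $(I-H)F$ is the residual of ridge regression on the $n+1$ noiseless values $F_i$. Comparing its objective with that of $f^*$ gives
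\[
\|(I-H)F\|_2^2\le\rho+\sum_{i=0}^n\one_{A'}(x_i)\big(f^*(x_i)-\Pi_Uf^*(x_i)\big)^2 .
\]
By exchangeability and Proposition~\ref{prop:select}(c), $\E[((I-H)F)_0^2]\le2\rho/n$. Hence
\begin{equation}\label{eqn:bias}
\E\big[\eta^2\one\{\ell_0\le\tfrac12\}\big]\le8\rho/n .
\end{equation}

\paragraph{Proof of (\ref{eqn:teach-a}).}
Let $x_0\in A'$ and average over the labels. The squared error is at most $\eta^2+2\ell_0$ if $\ell_0\le\frac12$, and at most $4\le8\ell_0$ otherwise. Since $\tr H\le|U|$, exchangeability gives $\E\ell_0\le(|S|+\Gamma(n/\rho))/n$. By Proposition~\ref{prop:select}(b), the set $A\setminus A'$ contributes at most $4\Gamma(n/\rho)/n$. Adding these bounds to (\ref{eqn:bias}) proves (\ref{eqn:teach-a}).

\paragraph{Proof of (\ref{eqn:teach-b}).}
Let $r_i=r_S(x_i)$. Because $S$ is contained in $U$, we have $G\subseteq A'$ and $\|(I-\Pi_S)\psi_i\|^2\le r_i$. For $J\subseteq\{0,\ldots,n\}$, let $C_J=\sum_{i\in J}\psi_i\otimes\psi_i$. Then
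\[
\sum_{i\in J}\ell_i\le\tr\big(C_J(C_J+\rho I)^{-1}\big)\le|S|+\frac1\rho\sum_{i\in J}r_i .
\]
The first inequality holds because removing points can only increase the remaining $\ell_i$. For the second, split the trace between the range of $\Pi_S$ and its complement, and bound the operator by $I$ on the former and by $C_J/\rho$ on the latter. Choosing $J=\{i:\ell_i>r_i/\rho\}$ and using exchangeability, we obtain
\begin{equation}\label{eqn:lev}
\E(\ell_0-r_0/\rho)_+\le|S|/n .
\end{equation}

Now let $x_0\in G$, so that $2r_0/\rho\le\frac12$. Let $W$ be the mean of $((h(x_0)-f^*(x_0))^2-s^2)_+$ over the labels. If $v=0$, then $\zeta=0$. Otherwise Hoeffding's inequality gives $\Pr(\zeta^2>z)\le2e^{-z/(2v)}$, conditionally on the inputs. Integrating this tail,
\[
W\le2\eta^2+2\,\E_y(\zeta^2-s^2/2)_+\le2\eta^2+8v\,e^{-s^2/(4v)} .
\]
There are three cases.
\begin{itemize}
\item If $\ell_0\le2r_0/\rho$, then $v\le4r_0/\rho\le4\tau/\rho$, so $W\le2\eta^2+32(r_0/\rho)e^{-s^2\rho/(16\tau)}$.
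\item If $2r_0/\rho<\ell_0\le\frac12$, then $W\le2\eta^2+16\ell_0\le2\eta^2+32(\ell_0-r_0/\rho)$.
\item If $\ell_0>\frac12$, then $W\le4\le16(\ell_0-r_0/\rho)$.
\end{itemize}
Taking expectations and applying (\ref{eqn:bias}) and (\ref{eqn:lev}) proves (\ref{eqn:teach-b}). \qed

\subsection*{Proof of Corollary~\ref{cor:time}}

The condition $\alpha(p-2)>4$ says that $\beta>2$. For the last level put $D=d$, $\Lambda=1$ and $n=\lceil d^{p+1}\rceil$. For each level $m$, consider the following five quantities, whose means were bounded in the proof of Theorem~\ref{thm:main}:
\begin{itemize}
\item $P_m$, the probability of $A_m$ under the input distribution, with mean $O(m^{-\beta})$;
\item $X_m$, the number of later draws passed through level $m$, with mean $O(Nm^{-\beta})$;
\item $Y_m$, the number of draws made for level $m$ that lie in $A_m$, with mean $O(nm^{-\beta})$;
\item $a_m$, one plus the total length of the lists kept for prediction, with mean $O(m)$;
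\item $u_m$, one plus the total final length of all lists grown at the level, with mean $O(D)$.
\end{itemize}
By Markov's inequality and a union bound, with probability at least $0.9$ all of them are within a factor $O(\ln^2(2m))$ of these bounds, simultaneously for all $m$.

We maintain Cholesky factors of the kernel matrices of the lists. Processing a point against a list of length $k$, or appending it, then takes $O(1+k^2)$ operations. The regression of the teacher takes $O(Y_mu_m^2)$ operations, since $|U|\le Y_m$. Training therefore takes $O(N+\sum_m(X_ma_m^2+Y_mu_m^2))$ operations, and an average prediction takes $O(\sum_mP_ma_m^2)$. These expressions also bound the numbers of kernel evaluations. Since $\gamma(p+2)>1$,
\[
n\,m^{-\beta}D^2=O\big(m^{1-\beta}d^{p+2}\Lambda\,(m/d)^{\gamma(p+2)}\big)=O(Nm^{2-\beta}).
\]
Both claims now follow from the convergence of $\sum_mm^{2-\beta}\ln^6(2m)$ over the powers of two. \qed

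\end{document}
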